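# Signal Processing for Implicit Neural Representations with One Derivative and One Average

Claude

*Autonomous unpublished manuscript*

## Abstract

INSP-Net processes an implicit neural representation (INR) by combining its derivatives at each point. Its approximation guarantee lets the order of those derivatives grow without bound, and high orders are expensive and unstable. We ask how many derivatives are needed if the network may also take one global average. Such an average sees only a histogram of derivatives, from which all positions have been erased. We prove that the positions can be recovered. In every dimension, almost every smooth periodic signal is determined up to a shift, among all $C^2$ signals, by the joint histogram of its value and its gradient. Adding the Hessian determines every SIREN, whatever its depth, width and weights. As a result, a network with one average approximates every continuous shift-equivariant operator, using first derivatives on generic periodic signals and second derivatives on all analytic ones. Neither order can be lowered.

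## 1 Introduction

An INR stores a signal as a neural network, so its derivatives are available exactly. Xu et al. [1] built INSP-Net on this observation. They proved that linear combinations of derivatives approximate convolutions of band-limited signals, and they stacked such layers into a classifier. In their theorem the order grows with the required accuracy, and they name the cost of high derivatives as an obstacle to scaling.

Their classifier has an ingredient that their theory does not use. It applies instance normalization, which involves averages over the domain, and it must eventually reduce a whole field to one label. This suggests a question: *how many derivatives does an INSP-Net need once it may take a global average?*

Averaging a function of the first $K$ derivatives reveals only their joint histogram. The question is therefore whether a signal can be reassembled from an unordered collection of its local measurements. For intensities alone, it cannot. For intensities and gradients, it almost always can. In every dimension $m\ge2$ the answer is as follows.

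| Signals on the torus | Least order whose histogram determines the signal up to a shift |
|---|---|
| Almost every smooth signal | 1 |
| Every analytic signal | 2 |
| Every smooth signal | No order suffices |

This paper makes three contributions.

- We prove that the value–gradient histogram determines almost every smooth signal. The classical method of differential signatures needs second derivatives here. We recover the missing derivative from the density of the histogram.
- We prove that order two suffices for all SIRENs, on arbitrary windows and in any dimension. For general analytic functions, the corresponding order grows linearly with the dimension.
- We deduce universal approximation at these fixed orders, with exact shift equivariance. In the worst analytic case, even Gaussian blur needs order two.

## 2 Preliminaries: Implicit Representations and Their Histograms

Throughout, $m\ge2$ and $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$. Signals are real valued, and $\tau_v\Phi=\Phi(\cdot+v)$ is a *shift* of $\Phi$. A signal is *Morse* if its Hessian is invertible at every critical point.

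A *sinusoidal INR* is a function
$$\Phi(x)=F(Wx),\qquad x\in\mathbb R^m,$$
where $W\in\mathbb R^{n\times m}$ and $F$ is real analytic on $\mathbb T^n$. Every analytic periodic signal has this form. So does every SIREN [2], which is a function $\langle c,h_L\rangle+c_0$ with $h_0(x)=x$ and $h_l=\sin(W_lh_{l-1}+b_l)$.

The *$K$-jet* of $\Phi$ is $J^K\Phi=(\Phi,\nabla\Phi,\dots,\nabla^K\Phi)$. A *window* is a nonempty bounded open set $\Omega\subset\mathbb R^m$. The *histogram* $\mu^K_{\Phi,\Omega}$ is the distribution of $J^K\Phi(x)$ for $x$ uniform in $\Omega$. For a signal on $\mathbb T^m$ we average over the whole torus and write $\mu^K_\Phi$. This measure does not change when $\Phi$ is shifted.

## 3 Implicit Representation Processing via Derivative Histograms

### 3.1 Computational Paradigm

An INSP-Net of order $K$ computes $\Pi(J^K\Phi(x))$ for a multilayer perceptron (MLP) $\Pi$. We add one average. A *pooled INSP-Net of order $K$* is the operator
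$$z_\Phi=\operatorname{avg}_y\Pi_1\big(J^K\Phi(y)\big),\qquad \mathcal A\Phi(x)=\Pi_2\big(J^K\Phi(x),z_\Phi\big).\tag{1}$$
Here $z_\Phi$ is a finite vector, and $\Pi_1,\Pi_2$ are MLPs with a fixed continuous nonpolynomial activation. The coordinate $x$ is not an input of either MLP, so on the torus $\mathcal A$ commutes with shifts. Once $z_\Phi$ has been computed, $\mathcal A\Phi$ is an ordinary INSP-Net, and hence an INR.

The following calculation shows why order one could be enough. Take $m=2$ and a patch on which $p=\nabla\Phi$ is a coordinate. Let $H$ be the Hessian. The patch contributes a surface $\Phi=h(p)$ to the histogram. By the chain rule, the slope $q=\nabla h$ of this surface equals $H^{-1}p$. The mass on the surface has density $\delta=|\det H^{-1}|$ in the variable $p$, up to normalization. Wherever $\langle p,q\rangle\ne0$, these two facts give
$$H^{-1}=\frac{qq^\top\pm\delta\,p^\perp(p^\perp)^\top}{\langle p,q\rangle},$$
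where $p^\perp$ is $p$ rotated by a right angle. Since $dx=H^{-1}dp$, position can then be recovered by integration.

This is not yet a proof. Several patches could contribute the same surface, and the Hessian degenerates along curves. For $m\ge3$, moreover, slope and density give fewer equations than $H$ has independent entries.

### 3.2 Theoretical Analysis

**One derivative for almost every signal.** Suppose that $\nabla^2\Phi(x)$ is invertible. For $\rho$ near $1$, define $x(\rho)$ by $\nabla\Phi(x(\rho))=\rho\nabla\Phi(x)$ and $x(1)=x$. Put
$$A(\rho)=\rho\,[\nabla^2\Phi(x(\rho))]^{-1}.$$
Let $Q_1,\dots,Q_N$ be the monomials of degree at most $m-1$ in the $m(m+1)/2$ entries of a symmetric matrix. We call $x$ *twisted* if the Wronskian of the functions $Q_i(A(\rho))$ is nonzero at $\rho=1$. For $m=2$, this says that the space curve $A$ has nonzero torsion.

**Definition 1.** A signal $\Phi\in C^\infty(\mathbb T^m)$ is *regular* if the following hold.

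- **(R1)** $\Phi$ is Morse.
- **(R2)** If $x\ne y$ and $J^1\Phi(x)=J^1\Phi(y)$, then the images of $DJ^1\Phi(x)$ and $DJ^1\Phi(y)$ together span $\mathbb R^{m+1}$.
- **(R3)** The set on which $DJ^1\Phi$ has rank $m$ is connected.
- **(R4)** Twisted points are dense.

**Theorem 1.**

1. *If $\Phi$ is regular, $\Psi\in C^2(\mathbb T^m)$ and $\mu^1_\Psi=\mu^1_\Phi$, then $\Psi$ is a shift of $\Phi$.*
2. *Let $d=\max(N+1,4)$. For every $\Phi_0\in C^\infty(\mathbb T^m)$, the signal $\Phi_0+q$ is regular for Lebesgue-almost every real trigonometric polynomial $q$ of degree at most $d$ in each variable.*

The proof is in Appendix A. The competitor $\Psi$ need not be generic, and neither signal need be analytic. For images, $d=5$.

Part 2 says that regular signals are prevalent in the sense of [3], which is our meaning of "almost every". In particular they are dense. A smooth random Fourier series with independent, absolutely continuous coefficients is almost surely regular.

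**Two derivatives for every SIREN.** For sinusoidal INRs, one more derivative removes all exceptions, and the average may be taken over any window.

**Theorem 2.** *Let $\Phi,\Psi$ be sinusoidal INRs on $\mathbb R^m$, and let $\Omega,\Omega'$ be windows.*

1. *Either $\Psi$ is a shift of $\Phi$, or the measures $\mu^2_{\Phi,\Omega}$ and $\mu^2_{\Psi,\Omega'}$ are mutually singular.*
2. *If $\Phi$ is Morse and has a critical point in $\Omega$, then $\mu^1_{\Phi,\Omega}=\mu^1_{\Psi,\Omega'}$ already implies that $\Psi$ is a shift of $\Phi$.*
3. *A SIREN whose hidden layers all have width at least $2m$ is Morse for almost every choice of parameters.*

The proof is in Appendix B. The key to part 1 is that the Hessian of a sinusoidal INR can be singular everywhere only if the signal is constant along a fixed direction.

**Universal approximation at fixed order.** The histogram tells the network which signal it is processing. The jet at $x$ then tells it where $x$ lies in that signal.

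**Theorem 3.** *Let $\mathcal S\subset C^K(\mathbb T^m)$ be compact and closed under shifts. Assume either that $K=1$ and all members of $\mathcal S$ are regular, or that $K=2$ and all members are analytic. Let $\mathcal G:\mathcal S\to L^2(\mathbb T^m)$ be continuous and commute with shifts. For every $\epsilon>0$ there is a pooled INSP-Net $\mathcal A$ of order $K$ with*
$$\sup_{\Phi\in\mathcal S}\|\mathcal A\Phi-\mathcal G\Phi\|_{L^2}<\epsilon.$$
*Every continuous shift-invariant function $\mathcal S\to\mathbb R$ is likewise a uniform limit of functions $\Pi_2(z_\Phi)$.*

The proof is in Appendix C. The theorem covers convolution with any integrable kernel, as well as deep convolutional networks. Greater accuracy requires larger MLPs, but no higher derivative.

### 3.3 Building a Finite Descriptor for SIRENs

For a fixed architecture, finitely many random neurons suffice to separate signals exactly.

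**Corollary 4.** *Fix a window $\Omega$ and a SIREN architecture with $P$ parameters. For almost every choice of $(\xi_i,\beta_i)_{i=1}^{2P+1}$, any two networks of this architecture that have the same numbers*
$$\operatorname{avg}_{x\in\Omega}\sin\big(\langle\xi_i,J^2\Phi(x)\rangle+\beta_i\big),\qquad i=1,\dots,2P+1,$$
*are shifts of each other.*

*Proof.* Sontag [4, Theorem 2] proved the following for any real-analytic $R:\mathbb R^P\times\mathbb R^k\to\mathbb R$. For almost every $(\lambda_1,\dots,\lambda_{2P+1})$, and for all $\theta,\theta'$, the equalities $R(\theta,\lambda_i)=R(\theta',\lambda_i)$ imply $R(\theta,\cdot)=R(\theta',\cdot)$.

The displayed average is analytic in the network parameters and in $\lambda=(\xi,\beta)$. Agreement for all $\lambda$ means that the two histograms have the same characteristic function. Theorem 2 now applies. ∎

## 4 Related Work

### 4.1 Networks That Act on Functions

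The closest architecture is the averaging neural operator of Lanthaler, Li and Stuart [6], who showed that one average is enough nonlocality for universality. Their network takes the coordinate $x$ as an input, so it is not shift equivariant by construction. For equivariant targets, Theorem 3 replaces that coordinate by the gradient.

The equivariant universality theorems of Yarotsky [7] use a receptive field or a differentiation order that grows with the accuracy, as does the theorem of [1]. Universality for networks acting on weights [8] concerns a different symmetry, the permutation of neurons. The last step in our proof of Theorem 3 is the standard argument for pooled networks [9]. The route to Corollary 4 follows [4, 5].

### 4.2 Histogram Descriptors

Histograms of derivative responses are established tools for recognition [10], and their information content has been studied experimentally [11]. Chubb and Yellott [12] proved that a discrete image is determined by its statistics of pixel pairs at all displacements. Those statistics record relative positions, which ours do not.

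The closest first-order result that we know comes from convex geometry. Cordero-Erausquin and Klartag [13] showed that an essentially continuous convex function $\psi$ with $0<\int e^{-\psi}<\infty$ is determined up to a shift by the image of $e^{-\psi}dx$ under $\nabla\psi$. Their proof uses convexity through optimal transport and Prékopa's inequality. Theorem 1 uses the full joint distribution and needs no convexity.

### 4.3 Differential Signatures

Cartan's equivalence method compares the sets of values taken by differential invariants; see [14], and [15] for images. It uses one derivative beyond the order at which the rank of the jet stops growing. For shifts, this gives order two for generic signals and order at most $m$ for analytic ones. Theorems 1 and 2 lower these orders to one and two, respectively, in their settings.

Lemma B.2 is the last step of Cartan's argument. Flat regions are a known obstruction for signatures of smooth curves [16]. The affine fibers in Lemma B.1 are classical [17], as are polynomials with singular Hessian and no constant direction [18]. The additional step here is to use the compact torus to force the fibers to be parallel.

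## 5 Examples

The following exact examples show that the orders above are sharp.

### 5.1 Order Zero Always Fails

For any nonconstant smooth periodic $\Phi$, the signals $\Phi(x)$ and $\Phi(2x)$ have the same intensity histogram. Their maximal gradients differ, so they are not shifts of each other.

### 5.2 Gaussian Blur Can Require Order Two

Consider the analytic signals
$$f(x)=\sin(x_2+\sin x_1),\qquad g(x)=\sin\big(x_2+\tfrac12\sin2x_1\big).$$
Both 1-jets are distributed as $(\sin s,\ \cos a\cos s,\ \cos s,\ 0,\dots,0)$, with $a$ and $s$ independent uniform angles. Every first-order network (1) therefore satisfies $\|\mathcal Af\|_{L^2}=\|\mathcal Ag\|_{L^2}$.

Let $\mathsf J_0$ be the Bessel function of order zero. The autocorrelations of $f$ and $g$ at lag $v$ are
$$\tfrac12\cos v_2\;\mathsf J_0\big(2\sin(v_1/2)\big)\qquad\text{and}\qquad\tfrac12\cos v_2\;\mathsf J_0(\sin v_1).$$
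The mean square of a signal after Gaussian blur of variance $\sigma^2$ is the expectation of its autocorrelation at $v\sim N(0,2\sigma^2I)$. Here $\cos v_2$ has positive expectation and is independent of $v_1$. Also $|\sin v_1|<2|\sin(v_1/2)|\le2$ almost surely, and $\mathsf J_0$ is even and strictly decreasing on $[0,2]$.

The two blurred signals thus have different norms. In particular, $g$ is not a shift of $f$. For each $\sigma>0$, every first-order network makes an error of at least some $c_\sigma>0$ in blurring one of them.

This obstruction also affects exact SIRENs. As $\eta\to0$,
$$\frac{\sin(\ell+\eta\sin x_2)-\sin\ell-\cos(\ell+\eta\cos x_2)+\cos\ell}{\eta}\longrightarrow\sin(x_2+\ell)$$
in $C^\infty$, for $\ell=\sin x_1$ and for $\ell=\frac12\sin2x_1$. The left sides are SIRENs with two hidden layers of width at most four. By continuity, the worst error of any first-order network over $0<\eta\le1$ is at least $c_\sigma$. At order two, Theorem 3 makes this error arbitrarily small.

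### 5.3 No Order Handles All Smooth Signals

Let $b$ be a smooth bump with small support. All signals $b+\tau_vb$ in which the two supports are disjoint have the same histograms of every order. The distance between the bumps cannot be recovered.

### 5.4 The Sinusoidal Structure Matters

In coordinates $(y_0,\dots,y_{m-2},t)$, let $f=\sum_iy_it^i$ and $g=f+t^{m-1}$. Their degrees in $t$ differ, so they are not shifts of each other. Let $v(t)$ be the coefficient vector of the polynomial $s\mapsto(s-t)^{m-1}-s^{m-1}$. Then
$$g(y+v(t),s)=f(y,s)+(s-t)^{m-1}.$$
Differentiating in $(y,s)$ at $s=t$ gives $J^{m-2}g\circ\psi=J^{m-2}f$, where $\psi(y,t)=(y+v(t),t)$ preserves volume. Hence $\mu^{m-2}_{f,\Omega}=\mu^{m-2}_{g,\psi(\Omega)}$ for every window. For general analytic functions, Theorem 2(1) would need order at least $m-1$.

## 6 Conclusion

**Contribution.** One global average removes the need for high derivatives in implicit signal processing. Order one is necessary and sufficient for generic smooth periodic signals. Order two is necessary and sufficient for the class of all analytic periodic signals, and it identifies every SIREN up to a shift.

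**Limitations.** (Theory) We give no stability estimate and no bound on the MLP sizes in Theorem 3. The pair in Section 5.2 consists of limits of SIRENs. We do not know whether two exact, non-Morse SIRENs can share a first-order histogram without being shifts of each other. (Practice) The averages are exact integrals, and an implementation would estimate them by sampling. We have not studied that error or run experiments.

## Appendix A: Proof of Theorem 1

In Appendices A and B we write $f,g$ for $\Phi,\Psi$. We abbreviate $J^1f$ to $J_f$ and denote Lebesgue measure by $|\cdot|$. We use three standard tools.

**Legendre transform.** Near a point where $f\in C^2$ has invertible Hessian, $\nabla f$ has a $C^1$ inverse $X(p)$. The function $u(p)=\langle p,X(p)\rangle-f(X(p))$ satisfies
$$\nabla u=X,\qquad\nabla^2u=[\nabla^2f(X)]^{-1},\qquad\mathcal Eu:=\langle p,\nabla u\rangle-u=f(X).\tag{2}$$
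The transform $f\mapsto u$ is an involution and preserves analyticity. The curve in Section 3.2 is $A(\rho)=\rho\nabla^2u(\rho p)$, with $p=\nabla f(x)$.

**Area inequality.** A $C^1$ map $h$ between $m$-dimensional domains satisfies $|h(E)|\le|E|\sup_E|\det Dh|$.

**Parametric transversality** [19]. Let $e:\mathcal X\times\Theta\to\mathbb R^k$ be a smooth submersion and $Z\subset\mathbb R^k$ a submanifold. Then $e(\cdot,\theta)$ is transverse to $Z$ for almost every $\theta$.

Consequently, let $Z$ be a countable union of submanifolds of codimension at least $c$, such as a semialgebraic set of that codimension. For almost every $\theta$, its preimage under $e(\cdot,\theta)$ is a countable union of submanifolds of codimension at least $c$. The preimage is empty if $c>\dim\mathcal X$.

The first lemma rules out volume-preserving rearrangements of a single patch.

**Lemma A.1.** *Let $f$ be smooth with dense twisted points. Let $g$ be $C^2$ on an open set $V$, and let $\psi$ be a $C^1$ diffeomorphism of $V$ onto an open set. If $J_f\circ\psi=J_g$ and $\det D\psi=1$, then $D\psi=I$.*

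*Proof.* Differentiating $\nabla g=\nabla f\circ\psi$ gives
$$\nabla^2g=(\nabla^2f\circ\psi)\,D\psi.\tag{3}$$
Fix $y$ with $\psi(y)$ twisted, and put $p_0=\nabla g(y)$. Both Hessians are invertible there. Let $u$ and $w$ be the Legendre transforms of $f$ near $\psi(y)$ and of $g$ near $y$. Near $p_0$ we have $\nabla u=\psi\circ\nabla w$. By (2) and (3),
$$\mathcal Ew=\mathcal Eu,\qquad\det\nabla^2w=\det\nabla^2u.$$

Put $\phi=w-u$ and $S=\nabla^2\phi(p_0)$. Since
$$\frac{d}{d\rho}\frac{\phi(\rho p)}{\rho}=\frac{(\mathcal E\phi)(\rho p)}{\rho^2}=0,$$
we have $\phi(\rho p)=\rho\phi(p)$ for $(\rho,p)$ near $(1,p_0)$. Differentiating twice in $p$ gives $\rho\nabla^2\phi(\rho p_0)=S$. The equality of determinants becomes
$$\det(A(\rho)+S)-\det A(\rho)=0\qquad\text{for }\rho\text{ near }1.$$

The polynomial $A\mapsto\det(A+S)-\det A$ has degree at most $m-1$. The functions $Q_i(A(\rho))$ are linearly independent near $\rho=1$, so this polynomial is zero. Its part of degree $m-1$ is $\operatorname{tr}(\operatorname{adj}(A)S)$. Hence $\operatorname{tr}(A^{-1}S)=0$ for every invertible symmetric $A$, which forces $S=0$.

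The two Hessians in (3) thus agree at $y$, and $D\psi(y)=I$. Such points $y$ are dense, and $D\psi$ is continuous. ∎

The second lemma shows that agreement spreads from one point to a neighborhood. Its proof must exclude mass contributed by distant patches.

**Lemma A.2.** *Let $f$ be regular, $g\in C^2(\mathbb T^m)$ and $\mu^1_f=\mu^1_g$. If $DJ_f(x_0)$ has rank $m$ and $J^2f(x_0)=J^2g(x_0)$, then $f=g$ near $x_0$.*

*Proof.* Let $\mu$ be the common image of Lebesgue measure under $J_f$ and $J_g$, and put $z_0=J_f(x_0)$. We have $DJ_g(x_0)=DJ_f(x_0)$. Choose a small open ball $B$ around $x_0$ such that both maps embed a neighborhood of $\overline B$. Then $M=J_f(B)$ and $M'=J_g(B)$ are $C^1$ hypersurfaces with the same tangent space at $z_0$.

*Step 1: distant patches of $f$ contribute no mass.* By (R2), $J_f$ is transverse to $M$ and to $M'$ at every point outside $B$ that it maps to $z_0$. Since $\mathbb T^m\setminus B$ is compact, there is an open neighborhood $O$ of $z_0$ such that $J_f$ is transverse to $M\cap O$ and to $M'\cap O$ at all points outside $B$. A transverse preimage of a hypersurface is null. Therefore
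$$\mu(E)=|B\cap J_f^{-1}(E)|\qquad\text{for Borel }E\subset(M\cup M')\cap O.\tag{4}$$
Shrink $O$ so that it misses $J_f(\partial B)$. Then $M\cap O$ is closed in $O$.

*Step 2: the local patch of $g$ lies in $M$.* Choose a smooth $r:\mathbb R^{m+1}\to\mathbb R^m$ with $r\circ J_f=\mathrm{id}$ on $B$. The map $h=r\circ J_g$ is $C^1$ on the torus, with $h(x_0)=x_0$ and $Dh(x_0)=I$. Put
$$C=\max|\det Dh|\ge1,\qquad\delta=\frac1{2C}.$$
Take a ball $V\subset B$ around $x_0$ so small that $J_g(V)\subset O$ and $\psi=h|_V$ is a diffeomorphism onto its image, with $0<\det D\psi\le(1-\delta)^{-1}$.

The set $\{y\in V:J_g(y)\notin M\}$ is open. Its measure is at most $\mu((M'\setminus M)\cap O)$, which is zero by (4). So it is empty. It follows that $\psi(V)\subset B$ and $J_g=J_f\circ\psi$ on $V$.

*Step 3: distant patches of $g$ contribute no mass.* Let $Y=J_g^{-1}(J_g(V))\setminus V$. This set is $\sigma$-compact, and $h(Y)\subset\psi(V)$. For Borel $E\subset\psi(V)$, compute $\mu(J_f(E))$ once from (4) and once from $g$. This gives
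$$|E|=|\psi^{-1}(E)|+|Y\cap h^{-1}(E)|.\tag{5}$$
Take $E=h(Y)$. We have $|\psi^{-1}(E)|\ge(1-\delta)|E|$, so (5) and the area inequality yield
$$|Y|\le\delta|h(Y)|\le\delta C|Y|=\tfrac12|Y|.$$
Thus $|Y|=0$, and (5) says that $\psi$ preserves volume. Lemma A.1 gives $D\psi=I$. Since $\psi(x_0)=x_0$, the map $\psi$ is the identity, and $g=f$ on $V$. ∎

**Proof of part 1.** The supports of the histograms agree, so $J_f(\mathbb T^m)=J_g(\mathbb T^m)$. In particular $\max f=\max g$. Shift each signal and subtract this common constant, so that both have maximum value $0$ at the origin.

The maximizer of $f$ is unique. Indeed, at two maximizers the 1-jets would agree, and both images of $DJ_f$ would lie in $\{0\}\times\mathbb R^m$, contrary to (R2). By (R1), $H=\nabla^2f(0)$ is negative definite. Hence $|\{f>-\epsilon^2\}|=O(\epsilon^m)$.

Let $G=\nabla^2g(0)$, which is negative semidefinite. Rescaling by $\epsilon$ and applying Fatou's lemma gives
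$$\big|\{y\in\mathbb R^m:-\tfrac12y^\top Gy<1\}\big|\le\liminf_{\epsilon\to0}\epsilon^{-m}|\{g>-\epsilon^2\}|.$$
The right side is finite because $f$ and $g$ have the same distribution. So $G$ is invertible.

For $y$ near $0$, choose $x$ with $J_f(x)=J_g(y)$, and let $p$ be the common gradient. Uniqueness of the maximizer implies that $x\to0$ as $y\to0$. Taylor expansion gives
$$\tfrac12p^\top H^{-1}p+o(|p|^2)=f(x)=g(y)=\tfrac12p^\top G^{-1}p+o(|p|^2).$$
As $p$ ranges over a neighborhood of $0$, we conclude that $G=H$.

Let $U$ be the open set where $DJ_f$ has rank $m$. The set $\{x\in U:J^2f(x)=J^2g(x)\}$ contains $0$ and is closed in $U$. It is open by Lemma A.2, so it equals $U$ by (R3). Finally, $U$ contains all twisted points and is therefore dense. Thus $f=g$. ∎

**Proof of part 2.** The functions $\sin(x_i-a_i)$ are coordinates near $a$. Polynomials of degree at most $k$ in them therefore realize every $k$-jet at $a$. For $b\neq a$, the function $(\sum_i(1-\cos(x_i-b_i)))^2$ is nonzero at $a$ and has zero 2-jet at $b$. Multiplying by it shows that trigonometric polynomials of degree four realize any pair of 2-jets at two distinct points.

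Put $f=\Phi_0+q$. It follows that the maps
$$(x,q)\mapsto J^df(x),\qquad(x,y,q)\mapsto(J^2f(x),J^2f(y))\quad(x\ne y)$$
are submersions. We apply parametric transversality to the failure of each condition. Write 2-jets as $(t,p,H)$, and note that $H\mapsto Hv$ maps the symmetric matrices onto $\mathbb R^m$ whenever $v\ne0$.

*(R1).* The set $\{p=0,\ \det H=0\}$ has codimension $m+1$, so it is avoided for almost every $q$.

*(R2).* Failure at a pair of jets means that $t=t'$, $p=p'$ and
$$\alpha p+Hv=\alpha p+H'v=0$$
for some nonzero $(\alpha,v)\in\mathbb R\times\mathbb R^m$. If $v=0$, these are the $2m+1$ conditions $t=t'$ and $p=p'=0$. For fixed $[\alpha:v]$ with $v\ne0$, they are $3m+1$ independent linear conditions, and $[\alpha:v]$ ranges over an $m$-dimensional set. The failure set is thus semialgebraic of codimension at least $2m+1$. It is avoided for almost every $q$.

*(R3).* The rank drops exactly when $\langle p,v\rangle=0$ and $Hv=0$ for some $v\ne0$. These are $m+1$ independent conditions for each $[v]$ in an $(m-1)$-dimensional set, so the codimension is at least two. For almost every $q$, the closed set where the rank drops is a countable union of submanifolds of codimension at least two. Such a set does not disconnect the torus.

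*(R4).* Since $x'(\rho)=[\nabla^2f(x(\rho))]^{-1}\nabla f(x)$, the Wronskian is a polynomial in $J^{N+1}f(x)$ and $1/\det H$. We show that it is not identically zero.

Choose rationally independent numbers $\lambda_{ij}$ for $i\le j$, and consider the symmetric matrices
$$A_{ij}(\rho)=(1+\delta_{ij})\,e^{\lambda_{ij}(\rho-1)}.$$
The matrix $A(1)$ is positive definite. The functions $Q_i(A(\rho))$ are nonzero multiples of exponentials with distinct exponents, so their Wronskian is nonzero.

Choose functions with $a''(\rho)=A_{11}(\rho)/\rho$ and $a_j'(\rho)=A_{1j}(\rho)/\rho$. Near $e_1$, put
$$u(p)=a(p_1)+\sum_{j\ge2}a_j(p_1)p_j+\frac1{2p_1}\sum_{i,j\ge2}A_{ij}(p_1)p_ip_j.$$
Then $\rho\nabla^2u(\rho e_1)=A(\rho)$, so the Legendre transform of $u$ has a twisted point.

The jets that are not twisted therefore lie in a proper algebraic set. For almost every $q$, almost every point is twisted. ∎

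For the statement on random Fourier series, note that regularity is a Borel condition on $C^\infty(\mathbb T^m)$. Conditions (R1), (R2) and (R4) are $G_\delta$, and (R3) can be tested on countably many polygonal paths. We may therefore condition on the coefficients of degree greater than $d$ and apply part 2.

## Appendix B: Proof of Theorem 2

We use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. Define
$$L_f=\{v:\partial_vf\equiv0\},\qquad U_f=\{x:\ker\nabla^2f(x)=L_f\}.$$
The kernel always contains $L_f$, so $U_f$ is open.

**Lemma B.1.** *If $f(x)=F(Wx)$ is a sinusoidal INR, then $U_f$ has full measure.*

*Proof.* For a closed subgroup $T\subset\mathbb T^n$, let
$$Z_T=\{x:F(Wx+\theta)=F(Wx)\text{ for all }\theta\in T\}.$$
By analyticity, $Z_T$ is either null or all of $\mathbb R^m$. There are only countably many $T$, because each is the annihilator of a subgroup of $\mathbb Z^n$. Hence almost every $x$ lies in no null $Z_T$. At almost every $x$, the Hessian also has its maximal rank. Fix a point with both properties, and let $v\in\ker\nabla^2f(x)$.

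By the rank theorem, $\nabla f$ maps a neighborhood of $x$ submersively onto a manifold $\Sigma$. At any point $y$ of the local fiber through $x$, the tangent space of that fiber is
$$\ker\nabla^2f(y)=(\operatorname{im}\nabla^2f(y))^\perp=(T_{\nabla f(x)}\Sigma)^\perp.$$
This does not depend on $y$, so the fiber is locally affine. Thus $\nabla f(x+sv)=\nabla f(x)$ for small $s$, and then for all real $s$ by analyticity. The function $s\mapsto f(x+sv)$ is affine and bounded, hence constant.

Let $T$ be the closure of $\{sWv:s\in\mathbb R\}$ in $\mathbb T^n$. By continuity, $x\in Z_T$. Our choice of $x$ forces $Z_T=\mathbb R^m$. So $f(y+sv)=f(y)$ for all $y$ and $s$, which means that $v\in L_f$. ∎

**Lemma B.2.** *Let $f,g$ be sinusoidal INRs. For almost every $x$, if $y\in U_g$ and $J^2g(y)=J^2f(x)$, then $\tau_yg=\tau_xf$.*

*Proof.* By Lemma B.1 we may assume $x\in U_f$. If $L_f\ne L_g$, no such $y$ exists. Otherwise, restrict both functions to $L_f^\perp$. The case of constants is trivial, so we may assume that $L_f=L_g=\{0\}$.

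Cover $U_g$ by countably many open sets $V$ on which $\nabla g$ is an analytic diffeomorphism. For each $V$, define $\psi=(\nabla g|_V)^{-1}\circ\nabla f$ on the open set $(\nabla f)^{-1}(\nabla g(V))$. On each component of that set, the equation $J^2g\circ\psi=J^2f$ holds either identically or only on a null set. Discard these countably many null sets.

Let $x$ be a remaining point, and suppose that $J^2g(y)=J^2f(x)$ with $y\in V$. Then $y=\psi(x)$, and the equation holds identically near $x$. Differentiating $\nabla g\circ\psi=\nabla f$ gives
$$(\nabla^2g\circ\psi)D\psi=\nabla^2f=\nabla^2g\circ\psi.$$
So $D\psi=I$ near $x$. Hence $\tau_yg=\tau_xf$ near the origin, and everywhere by analyticity. ∎

**Proof of part 1.** The $\sigma$-compact set $J^2g(U_g)$ has full $\mu^2_{g,\Omega'}$-measure by Lemma B.1. If $g$ is not a shift of $f$, it has $\mu^2_{f,\Omega}$-measure zero by Lemma B.2. ∎

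**Proof of part 2.** Equality of supports gives $J_f(\overline\Omega)=J_g(\overline{\Omega'})$. So $g$ has a critical point $y_0\in\overline{\Omega'}$.

Let $x_1,\dots,x_k$ be the critical points of $f$ in $\overline\Omega$. For a small ball $B$ around $0$, there are neighborhoods $V_i$ of $x_i$ that cover $\overline\Omega\cap(\nabla f)^{-1}(B)$ and that $\nabla f$ maps diffeomorphically onto $B$, with Jacobian bounded away from zero. Let $u_i$ be the corresponding Legendre transforms on $B$. The common distribution of the two gradients has a density on $B$, bounded by some constant $C$.

Let $E$ be the intersection of $\Omega'$ with a small ball around $y_0$. It is open and nonempty, and
$$\frac{|E|}{|\Omega'|}\le C\,|\nabla g(E)|\le C\,|E|\sup_E|\det\nabla^2g|.$$
Shrinking the ball shows that $\nabla^2g(y_0)$ is invertible. After shrinking $B$, the function $g$ near $y_0$ has an analytic Legendre transform $w$ on $B$.

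By (2) and equality of supports, $\prod_i\mathcal E(w-u_i)$ vanishes on the nonempty open set $\nabla g(E)$ when $E$ is small. So one factor vanishes identically on $B$.

The operator $\mathcal E$ multiplies the homogeneous Taylor term of degree $j$ by $j-1$. Therefore $w-u_i=\langle v,p\rangle$ for some $v$. Now (2) gives $\nabla w=\nabla u_i+v$ and $g(x+v)=f(x)$ near $x_i$. Analyticity extends this identity to $\mathbb R^m$. ∎

**Proof of part 3.** We show by induction that each hidden layer is an immersion for almost all parameters. This holds for $h_0$.

Suppose that $h_{l-1}$ is an immersion and that layer $l$ has width $n\ge2m$. The map
$$(x,W_l,b_l)\mapsto(z,Y)=(W_lh_{l-1}(x)+b_l,\ W_lDh_{l-1}(x))$$
is a submersion, and $Dh_l=\operatorname{diag}(\cos z)Y$. If exactly $k$ cosines vanish, the rank drops only when the other $n-k$ rows of $Y$ have rank less than $m$. This event has codimension
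$$k+\max(n-k-m+1,0)\ge n-m+1>m.$$
So $h_l$ is an immersion for almost every $(W_l,b_l)$.

When $h_L$ is an immersion, $(x,c)\mapsto\nabla f(x)=Dh_L(x)^\top c$ is a submersion. For almost every $c$, zero is then a regular value of $\nabla f$, so $f$ is Morse. Fubini's theorem completes the proof. ∎

## Appendix C: Proof of Theorem 3

We normalize the torus to have mass one. Since $\mathcal G(\mathcal S)$ is compact in $L^2$, convolving the outputs with a narrow smooth kernel changes them by a uniformly small amount. We may therefore assume that $\mathcal G\Phi(x)=\Gamma(\tau_x\Phi)$ for a continuous function $\Gamma:\mathcal S\to\mathbb R$.

Define $\Lambda\Phi=(J^K\Phi(0),\mu^K_\Phi)$. All the histograms are supported in one compact set. With the weak topology on measures, $\Lambda$ maps $\mathcal S$ continuously onto a compact metric space $\mathcal Y$. Call $\Phi$ *anchored* if $\Lambda^{-1}(\Lambda\Phi)=\{\Phi\}$.

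*Step 1: for every $\Phi\in\mathcal S$, almost every shift of $\Phi$ is anchored.* Suppose that $\Lambda\Psi=\Lambda\tau_x\Phi$. By Theorem 1 or 2, $\Psi=\tau_y\Phi$ for some $y$, and then $J^K\Phi(y)=J^K\Phi(x)$.

In the regular case, (R2) says that the pairs $x\ne y$ satisfying this equation form a manifold of dimension $m-1$. Its projection to the first factor is null, so $y=x$ for almost every $x$.

In the analytic case, almost every $x$ lies in $U_\Phi$. Then $y\in U_\Phi$ too, since the Hessians agree. Lemma B.2 with $f=g=\Phi$ gives $\tau_y\Phi=\tau_x\Phi$ for almost every $x$.

*Step 2: a continuous decoder.* Put
$$\omega_\delta(\Phi)=\max\{|\Gamma(\Psi)-\Gamma(\Phi)|:\Psi\in\mathcal S,\ \operatorname{dist}(\Lambda\Psi,\Lambda\Phi)\le\delta\}.$$
By compactness, $\omega_\delta$ is bounded and upper semicontinuous, and it decreases to zero at anchored signals as $\delta\downarrow0$.

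The function $\Phi\mapsto\operatorname{avg}_x\omega_\delta(\tau_x\Phi)^2$ is upper semicontinuous by Fatou's lemma. By Step 1 and dominated convergence, it decreases to zero at every $\Phi$. Dini's theorem, in its upper semicontinuous form, makes this convergence uniform on $\mathcal S$.

Cover $\mathcal Y$ by finitely many $\delta$-balls with centers $\Lambda\Phi_i$, and take a subordinate partition of unity $(\chi_i)$. The continuous function $\gamma=\sum_i\Gamma(\Phi_i)\chi_i$ satisfies $|\gamma\circ\Lambda-\Gamma|\le\omega_\delta$. For small $\delta$, therefore,
$$\sup_{\Phi\in\mathcal S}\big\|\gamma(J^K\Phi(\cdot),\mu^K_\Phi)-\mathcal G\Phi\big\|_{L^2}<\epsilon/2.$$

*Step 3: replacing the decoder by MLPs.* Polynomials in the jet and in finitely many moments of the histogram form a unital algebra that separates the points of $\mathcal Y$. By the Stone–Weierstrass theorem, one of them approximates $\gamma$ uniformly within $\epsilon/4$. It has the form (1), with polynomial $\Pi_1$ and $\Pi_2$.

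MLPs with a continuous nonpolynomial activation approximate every continuous function uniformly on compact sets [20]. Replacing the two polynomials by sufficiently accurate MLPs adds an error smaller than $\epsilon/4$. This proves the first claim.

Finally, by Theorem 1 or 2, a continuous shift-invariant function on $\mathcal S$ is constant on the fibers of $\Phi\mapsto\mu^K_\Phi$. By compactness, it is a continuous function of $\mu^K_\Phi$. Step 3, applied without the jet variable, proves the second claim. ∎
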